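# Nonparametric binary regression with correlated types: thresholds for posterior consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Freedman showed that, with balanced designs, their hierarchical prior for binary regression is consistent at every $f\not\equiv 1/2$, whatever weights $w_k$ are put on the number $k$ of relevant covariates. We keep the designs and the uniform marginal priors, but couple the success probabilities by a Gaussian autoregression on the tree of covariate strings, with sibling correlation $r$. Their theorem extends exactly to $r<1/2$, the Kesten–Stigum bound. For $r\ge 1/2$ the posterior is inconsistent outside a set of $f$ of the first category, unless $w_k\le\exp(-c2^k)$ eventually, in which case it is consistent everywhere. When $\log(1/w_k)\le 2^{o(k)}$, we find the critical $r$ for each Hölder class of functions $f\not\equiv1/2$ with $0<f<1$, and for each such function whose approximation error is of exact Hölder order. Plain additive models can be points of inconsistency.

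## 1. Introduction

Think of a medical study in which each patient has binary covariates $\xi=(\xi_1,\xi_2,\dots)$ and a binary outcome $\eta$. Outcomes are conditionally independent, with

$$P\{\eta=1\mid\xi\}=f(\xi).\tag{1.1}$$

"Theory $k$" holds that only the first $k$ covariates matter, so that there are $2^k$ types of patient. Diaconis and Freedman (1993) give the types independent uniform success probabilities, and mix over $k$. They prove consistency at every $f\not\equiv 1/2$, with no restriction on the tail of the mixing weights.

A statistician may well believe that types which agree on most covariates have similar success probabilities. Diaconis and Freedman allow some dependence: the joint prior density may be perturbed by a factor bounded away from $0$ and $\infty$, uniformly in $k$. We ask how much correlation their theorem can bear, and find the answer for a standard family of correlated priors.

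Write $C_k=\{0,1\}^k$, and let $\lambda$ be coin-tossing measure on $C_\infty$. A string $s\in C_k$ is identified with the "$k$-cell" of sequences that begin with $s$. The parameter space $\Theta$ consists of the measurable $f:C_\infty\to[0,1]$, with the $L_2(\lambda)$ metric. Let $\Theta_k$ be the functions constant on $k$-cells, and let $f_k\in\Theta_k$ be obtained by averaging $f$ over these cells.

Fix $0\le r<1$. Attach independent standard normal variables $\zeta_s$ to the finite strings, and put

$$Z_\varnothing=\zeta_\varnothing,\qquad Z_{sj}=\sqrt r\,Z_s+\sqrt{1-r}\,\zeta_{sj}\quad(j=0,1).\tag{1.2}$$

Let $\pi_k$ be the law of the function equal to $\theta_s=\Phi(Z_s)$ on $s\in C_k$, where $\Phi$ is the standard normal distribution function. Each $\theta_s$ is uniform, and the normal scores of sibling types have correlation $r$. The prior is

$$\pi=\sum_{k\ge0}w_k\pi_k,\qquad \sum_k w_k=1,\quad w_k>0\text{ for infinitely many }k.\tag{1.3}$$

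For $r=0$ this is the Diaconis–Freedman prior. For $r>0$ and $k\ge1$ the joint density of the $\theta_s$ is unbounded, so their perturbation argument does not apply.

The design is theirs. At stage $n$ there are $N=2^n$ subjects $t\in C_n$. The first $n$ covariates of subject $t$ spell out $t$, and the others are independent fair coin tosses. The stages may be coupled in any way. With $\tilde\pi_n$ the posterior, $\pi$ is *consistent at $f$* if $\tilde\pi_n\{h:\|h-f\|_2>\varepsilon\}\to0$ almost surely under (1.1), for every $\varepsilon>0$.

**(1.4) Theorem.** *Suppose the designs are balanced and $\pi$ is given by* (1.2)–(1.3).

(a) *If $r<1/2$, then $\pi$ is consistent at every $f\not\equiv1/2$.*

(b) *If $\limsup 2^{-k}\log w_k<0$, then $\pi$ is consistent at every $f$.*

(c) *If $r\ge1/2$ and $\limsup 2^{-k}\log w_k=0$, then $\pi$ is inconsistent at all $f$ outside a set of the first category in $\Theta$.*

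Thus, for geometric or Poisson weights, the exceptional set jumps at $r=1/2$ from at most one point to a residual set. The next two theorems show how much smoothness protects against this.

**(1.5) Definition.** Let $\alpha>0$. Say $f$ is *$\alpha$-smooth* if $0<f<1$ and, for some $C$ and all $k$, the oscillation of $f$ on each $k$-cell is at most $C2^{-\alpha k}$. By compactness, such an $f$ is bounded away from 0 and 1. Say $f$ is *exactly $\alpha$-smooth* if also $\|f-f_k\|_2\ge c2^{-\alpha k}$ for some $c>0$ and all $k$.

For example, the following additive model is exactly $\alpha$-smooth:

$$f(x)=\tfrac12+c\sum_{j\ge1}2^{-\alpha j}(2x_j-1),\qquad 0<c<(2^\alpha-1)/2.\tag{1.6}$$

We use a mild condition on the weights, met by polynomial, geometric and Poisson tails:

$$\text{for each }\varepsilon>0,\quad w_k\ge\exp(-2^{\varepsilon k})\text{ for all large }k.\tag{1.7}$$

**(1.8) Theorem.** *In the setting of Theorem* 1.4, *assume* (1.7), *and let $f$ be exactly $\alpha$-smooth. Put*

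$$r_1(\alpha)=\max\{2^{-1/2},\,2^{2\alpha-1}\}.$$

(a) *If $r<r_1(\alpha)$, then $\pi$ is consistent at $f$.*

(b) *If $r>r_1(\alpha)$, then the posterior mass of some neighborhood of $f$ tends to* 0 *almost surely.*

**(1.9) Theorem.** *In the setting of Theorem* 1.4, *assume* (1.7). *Put*

$$r_2(\alpha)=\max\{2^{-(1+2\alpha)/(1+8\alpha)},\,2^{2\alpha-1}\}.$$

(a) *If $r<r_2(\alpha)$, then $\pi$ is consistent at every $\alpha$-smooth $f\not\equiv1/2$.*

(b) *If $r>r_2(\alpha)$, then $\pi$ is inconsistent at some $\alpha$-smooth $f\not\equiv1/2$.*

The two thresholds agree for $\alpha\ge1/4$ and reach 1 at $\alpha=1/2$. As $\alpha\downarrow0$, $r_2$ decreases to $1/2$ while $r_1$ stays at $2^{-1/2}$. For a concrete case, take $w_k=2^{-k-1}$. With $r=0$ the prior is consistent at all $f$, by Diaconis and Freedman's results. With $r=3/4$ it is inconsistent at (1.6) for $\alpha=1/4$. We do not treat equality in Theorems 1.8 and 1.9, and our statements concern the posterior distribution, not its mean.

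Why should correlation hurt? Under a theory with $k>n$, no two subjects share a type, and the last $k-n$ steps of (1.2) act as private noise. The outcomes are then predicted as under theory $n$, with the Gaussian field shrunk by a factor of order $r^{(k-n)/2}$. So the surplus covariates supply a shrinkage parameter. When shrinkage predicts better than truncation, the posterior adopts them, and the functions it then supports oscillate wildly.

Section 2 computes the posterior and Section 3 collects the estimates. Theorems 1.4, 1.8 and 1.9 are proved in Sections 4, 5 and 6.

The closest earlier results have independent success probabilities. Diaconis and Freedman (1995) treat random covariates, and Coram and Lalley (2006) treat random split points. In both, $f\equiv1/2$ is the only possible exception. Theorem 1.4(b) is an instance of the testing method of Schwartz (1965) and Barron, Schervish and Wasserman (1999), and is included to complete the dichotomy. The latter paper also has Barron's example of inconsistency at a density in the Kullback–Leibler support. See Bariletto and Walker (2025) for a recent discussion, and Linero (2026) for a simple example outside that support. Category arguments for inconsistency go back to Freedman (1965), where the prior is generic too. Here the prior is explicit.

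The edge correlation in (1.2) is $\sqrt r$, so $2r=1$ is the threshold of Kesten and Stigum (1966). It is familiar from reconstruction on trees; see Evans, Kenyon, Peres and Schulman (2000). Ho and Ané (2013) study autoregressions on trees as sampling models. The benefits of rescaling a Gaussian prior are analyzed by van der Vaart and van Zanten (2007) and Szabó, van der Vaart and van Zanten (2013). The logarithmic loss from random truncation appears in Arbel, Gayraud and Rousseau (2013). These two known effects lie behind Theorem 1.8(b).

## 2. Computing the posterior

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$, $k$ or the level $i$. The symbol $\asymp$ means equality up to such constants, and $n$ is large.

Functions in $\Theta_n$ are viewed as vectors indexed by $C_n$, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Thus $|y|^2=N\|y\|_2^2$. Now let $\eta$ denote the vector of outcomes. Its law $P_f$ makes the $\eta_t$ independent, with means $f_n(t)$. We abbreviate the probability $P_f(\eta)$ of the observed vector to $P_f$, and likewise for other laws.

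Fix $k$ and $n$, and write $v=r^{k-n}$ when $r>0$. Let $\gamma=1$ if $k\le n$, and $\gamma=1/(2-r^{k-n})$ otherwise. Put $\sigma_0^2=\gamma r^k$ and $\sigma_u^2=\gamma(1-r)r^{k-u}$ for $1\le u\le k\wedge n$, with $\sigma_u=0$ for $k<u\le n$. With $t|u$ the first $u$ bits of $t$, define

$$W_t=\sum_{u=0}^n\sigma_u\zeta_{t|u}.\tag{2.1}$$

**(2.2) Lemma.** *Under $\pi_k$, the predictive law of $\eta$ given the covariates is $Q_k=E\,P_{\Phi(W)}$. It does not depend on the covariates.*

*Proof.* For $k\le n$, $W_t=Z_{t|k}$. For $k>n$, the score of the type of subject $t$ is $r^{(k-n)/2}Z_t$ plus a normal variable of variance $1-r^{k-n}$. These variables are independent of each other and of $(Z_t)_{t\in C_n}$. Integrate them out, using $E\Phi(z+\sigma\zeta)=\Phi(z/\sqrt{1+\sigma^2})$. □

Let $\tilde\pi_{k,n}$ be the posterior for $\pi_k$. Then

$$\tilde\pi_n=\sum_k w_kQ_k\,\tilde\pi_{k,n}\Big/\sum_k w_kQ_k.\tag{2.3}$$

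Write $\omega_n=\sum_{k>n}w_kQ_k/\sum_kw_kQ_k$ for the posterior weight of the theories beyond $n$. It is a function of $\eta$ alone.

Let $V_0$ be the constant vectors. For $1\le i\le n$, let $V_i$ be the vectors that are constant on $i$-cells and sum to zero on $(i-1)$-cells. These spaces are orthogonal, and $\dim V_i\le2^i$. The $u$th term in (2.1) has covariance $2^{n-u}\sigma_u^2$ times the projection onto $V_0\oplus\dots\oplus V_u$. So the covariance matrix $\Sigma$ of $W$ acts on $V_i$ as the scalar

$$\mu_i=\sum_{u=i}^n2^{n-u}\sigma_u^2.\tag{2.4}$$

The $\mu_i$ are nonincreasing in $i$ and vanish for $i>k$. Summing geometric series gives

$$\mu_0\le C\max(1,2^{n-k})\qquad\text{if }r<1/2,\tag{2.5}$$

$$c\,v(2r)^{n-i}\le\mu_i\le(n-i+1)\,v(2r)^{n-i}\qquad\text{if }r\ge1/2,\ i\le k\wedge n.\tag{2.6}$$

If $r>1/2$, the factor $n-i+1$ may be replaced by $C$.

The next lemma says that theories beyond $n$ never find $f$.

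**(2.7) Lemma.** *If $\int f(1-f)\,d\lambda>0$, there is an $\varepsilon>0$ such that $\tilde\pi_{k,n}\{\|h-f\|_2\le\varepsilon\}\to0$, uniformly in $k>n$ and in the data.*

*Proof.* Let $\psi(p)=\inf_zE[\Phi(z+\sqrt{1-r}\,\zeta)-p]^2$. This function is 2-Lipschitz. It is positive on $(0,1)$, since the expectation is positive and continuous in $z$, with limits $p^2$ and $(1-p)^2$.

Let $A$ be the union of the $k$-cells containing no subject. It fills at least half of each $n$-cell. The $\zeta_s$ of these empty $k$-cells do not enter the likelihood. Given the data and all the other $\zeta$'s, they remain independent standard normals. Then $\int_A(h-f)^2d\lambda$ is a sum of independent terms in $[0,2^{-k}]$. Its variance is at most $2^{-k}$, and its mean is at least

$$\int_A\psi(f)\,d\lambda\ge\tfrac12\int\psi(f_n)\,d\lambda-2\|f-f_n\|_1\to\tfrac12\int\psi(f)\,d\lambda>0.$$

Apply Chebyshev's inequality. □

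## 3. Some estimates

For a subprobability $Q$, an event $G$ determined by $\eta$, and $z>0$, Markov's inequality gives

$$P_f\{Q>zP_f\}\le P_f(G^c)+Q(G)/z.\tag{3.1}$$

Say a set of theories *costs* $\Gamma$ if $\sum w_kQ_k\le e^{-\Gamma}P_f$ over that set, almost surely for all large $n$. Suppose $\Gamma\ge N^c$, and one event $G$ has $P_f(G^c)\le Ce^{-\Gamma}$ and $Q_k(G)\le Ce^{-\Gamma}$ for all $k$ in the set. By (3.1) and the Borel–Cantelli lemma, the set costs $c\Gamma$. This remains true if the set is split into $O(n)$ groups, each with its own $G$.

**(3.2) Lemma.** (a) *If $l\le n$, $p\in\Theta_l$ and $0<b\le p\le1-b$, then $Q_l\ge\exp(-Cn2^l)P_p$, where $C=C(b,r)$.*

(b) *For every $f$ and $\delta>0$, $\sum_kw_kQ_k\ge e^{-\delta N}P_f$ almost surely for all large $n$.*

*Proof.* (a) Require $|Z_s|\le1$ for strings shorter than $l$, and $|Z_s-\Phi^{-1}(p(s))|\le1/N$ for $s\in C_l$. By successive conditioning, this event has probability at least $(c/N)^{2^l}$. On it, the likelihood is at least $cP_p$.

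(b) Write $\mathrm{KL}$ for the Kullback–Leibler divergence between Bernoulli laws. Truncate $f_l$ slightly away from 0 and 1, for a large $l$ with $w_l>0$. This gives $p\in\Theta_l$ with $\int\mathrm{KL}(f,p)\,d\lambda<\delta/2$. Now $\log(P_f/P_p)$ has variance $O(N)$ and, by convexity, mean at most $\delta N/2$. Use Chebyshev's inequality, Borel–Cantelli and (a). □

**(3.3) Lemma.** *Suppose that for each fixed $K$ the posterior weight of the theories $k>n-K$ tends to* 0 *almost surely. Then $\pi$ is consistent at $f$.*

*Proof.* Fix $\varepsilon>0$, and $K$ with $2^{-K/2}<\varepsilon/8$. Let $\hat p$ average $\eta$ over $(n-K)$-cells. Under any $P_h$, the variable $\|\hat p-h_{n-K}\|_1$ has mean below $\varepsilon/8$, and changing one outcome moves it by at most $1/N$. By the bounded differences inequality, it exceeds $\varepsilon/4$ with probability at most $e^{-N\varepsilon^2/32}$.

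Let $G=\{\|\hat p-f\|_1\le\varepsilon/2\}$. Then $P_f(G^c)\le e^{-cN}$, and $P_h(G)\le e^{-cN}$ for all $h\in\Theta_{n-K}$ with $\|h-f\|_1>\varepsilon$. By (3.1) and Lemma 3.2(b), the posterior mass of these $h$ tends to 0. Finally, $\|h-f\|_2^2\le\|h-f\|_1$. □

We will sometimes compare $Q_k$ with $P_p$ instead of $P_f$, where $p=f_l$, $l\le n$ and $0<f<1$. Put

$$q=\frac{f_n-p}{p(1-p)},\qquad d=\operatorname{logit}f_n-\operatorname{logit}p.$$

For $h\in\Theta_n$ with $0<h<1$, let $\operatorname{logit}h'=\operatorname{logit}h+d$. Multiplying out coordinate by coordinate, and using $\langle q,p\rangle=0$,

$$P_fP_h/P_p=T(h)P_{h'},\qquad T(h)=\prod_t[1+q_t(h_t-p_t)]\le\exp\langle q,h\rangle.\tag{3.4}$$

So our tests must tolerate small shifts on the logit scale. For any vector $d$ with $\max|d_t|\le1$, define $\Phi_t$ by $\operatorname{logit}\Phi_t=\operatorname{logit}\Phi+d_t$. Let $Q_k^d$ be the law of $\eta$ when the success probabilities are $\Phi_t(W_t)$, so $Q_k^0=Q_k$. With $\phi=\Phi'$,

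$$|\Phi_t-\Phi|\le|d_t|/4,\qquad|\Phi_t-\Phi_{t'}|\le|d_t-d_{t'}|/4,\qquad\phi/e\le\Phi_t'\le2.$$

Call $X$ *subgaussian with parameter $\varsigma^2$* if $Ee^{z(X-EX)}\le e^{z^2\varsigma^2/2}$ for all real $z$. We use three standard facts; see Boucheron, Lugosi and Massart (2013) and Vershynin (2018).

- An $L$-Lipschitz function of a standard normal vector is subgaussian with parameter $L^2$.
- If the $X_t\in[0,1]$ are independent, $\sum y_tX_t$ is subgaussian with parameter $|y|^2/4$ (Hoeffding).
- Take $J$ independent pairs $(X_s,Y_s)$, each variable being subgaussian with parameter $\varsigma^2$ and having mean in $[-\varsigma,\varsigma]$. Then $J^{-1}\sum X_sY_s$ deviates from its mean by $z\varsigma^2$ or more with probability at most $2\exp[-cJ\min(z,z^2)]$ (Bernstein).

Let $\mathcal F_i$ be generated by the $\zeta_s$ with $s$ of length at most $i$, and let $\mathcal F_{-1}$ be trivial. Given $\mathcal F_{i-1}$, the covariance of $W$ is at most $\mu_iI$. So, conditionally on $\mathcal F_{i-1}$ and under $Q_k^d$,

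$$\textstyle\sum_t y_t\Phi_t(W_t)\text{ and }\langle y,\eta\rangle\text{ are subgaussian, with parameters }4\mu_i|y|^2\text{ and }4(1+\mu_i)|y|^2.\tag{3.5}$$

The first test detects too much shrinkage.

**(3.6) Lemma.** (a) *If $i\ge1$ and $y\in V_i$, then $E\exp\langle y,\Phi(W)\rangle\le\exp(2\mu_i|y|^2)$.*

(b) *Let $0\le i\le n$ and $y=f_n-f_{i-1}$, where $f_{-1}\equiv1/2$. Let $G=\{\langle y,\eta-\frac12\rangle\ge|y|^2/2\}$. Then $P_f(G^c)\le e^{-|y|^2/2}$. If $\max|d_t|\le\|y\|_2$, then $Q_k^d(G)\le\exp[-c|y|^2/(1+\mu_i)]$.*

*Proof.* The vector $E\{\Phi(W)\mid\mathcal F_{i-1}\}$ is constant on $(i-1)$-cells, and equals $1/2$ when $i=0$. So (a) follows from (3.5).

In (b), the statistic has $P_f$-mean $|y|^2$, and Hoeffding's inequality applies. Its conditional mean is 0 under $Q_k$. Under $Q_k^d$ it is therefore at most $|y|\sqrt N\max|d_t|/4\le|y|^2/4$. Use (3.5) again. □

The second test detects too little shrinkage.

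**(3.7) Lemma.** *Let $0<b\le f\le1-b$ and $1\le i\le k\wedge(n-1)$. Put $\kappa=2^{n-i}\sigma_i^2/(1+\mu_i)\le1$. There is a $c_0=c_0(b)>0$ with the following property. If $f_n$ and $d$ oscillate by at most $c_0\sigma_i$ on each $(i-1)$-cell, there is an event $G$ with*

$$P_f(G^c)+Q_k^d(G)\le C\exp(-c2^i\kappa^2).$$

*Proof.* We may assume $\sigma_i>0$. Write $\bar\eta_s$ for the average outcome in cell $s$. For $s\in C_{i-1}$, let

$$X_s=\bar\eta_{s00}-\bar\eta_{s10},\qquad Y_s=\bar\eta_{s01}-\bar\eta_{s11}.$$

Let $U$ be the average of the $2^{i-1}$ products $X_sY_s$. Let $\Delta$ be the fraction of $t\in C_{n-1}$ with $\eta_{t0}\ne\eta_{t1}$. We take $G=\{U\le c_1\sigma_i^2,\ \Delta\ge b/2\}$, with $c_1=c_1(b)$ chosen below and $c_0^2=\min(1,c_1/2)$.

Work first under $Q_k^d$, given $\mathcal F_{i-1}$. Outcomes in distinct $i$-cells are independent. For $t$ in the $(i-1)$-cell $s$, the $W_t$ have a common normal law, with mean $m_s$, say, and variance at most 1. So $X_s$ and $Y_s$ have means at most $c_0\sigma_i$ in absolute value. By (3.5), they are subgaussian with parameter $16\sigma_i^2/\kappa$. Choose $L=L(b)$ so large that, if $|m_s|>L$, each outcome in $s$ differs from $1\{m_s>0\}$ with probability at most $b/16$.

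*Case 1: the fraction of $s$ with $|m_s|\le L$ is below $b/8$.* Then $E\Delta\le b/4$. Hoeffding's inequality over the cells gives $\Pr\{\Delta\ge b/2\}\le\exp(-c2^i)$.

*Case 2: that fraction is at least $b/8$.* We have

$$\operatorname{cov}(X_s,Y_s)=\operatorname{cov}(\bar\eta_{s00},\bar\eta_{s01})+\operatorname{cov}(\bar\eta_{s10},\bar\eta_{s11}).$$

Given also $\zeta_{s0}=z$, the averages $\bar\eta_{s00}$ and $\bar\eta_{s01}$ are independent, with increasing means $F_0(z)$ and $F_1(z)$. With $\zeta,\zeta'$ independent standard normals, the first covariance on the right is therefore

$$\tfrac12E[F_0(\zeta)-F_0(\zeta')][F_1(\zeta)-F_1(\zeta')]\ge0.$$

If $|m_s|\le L$, then $F_0',F_1'\ge c\sigma_i$ on $[-1,1]$, and this covariance is at least $c\sigma_i^2$. The second covariance is treated alike. So the average of $\operatorname{cov}(X_s,Y_s)$ is at least $3c_1\sigma_i^2$, for a suitable $c_1(b)>0$. Hence $EU\ge2c_1\sigma_i^2$, and Bernstein's inequality gives $\Pr\{U\le c_1\sigma_i^2\}\le2\exp(-c2^i\kappa^2)$.

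Under $P_f$, the variables $X_s$ and $Y_s$ are independent, and obey the same bounds on means and subgaussian parameters. So $EU\le c_1\sigma_i^2/2$. Also $E\Delta\ge b$. The same two inequalities bound $P_f(G^c)$. □

The next statement is read off from (2.4) and (2.6).

**(3.8) Corollary.** *Let $r\ge1/2$ in Lemma* 3.7.

(a) *If $1\le k\le n$ and $i=k\wedge(n-1)$, then $\sigma_i^2\ge c$ and $2^i\kappa^2\ge c2^k$.*

(b) *If $k>n-K$ and $i=k\wedge(n-1)$, then $\sigma_i^2\ge cv$ and $2^i\kappa^2\ge cNv^2$, where $c$ depends on $K$.*

(c) *If $r>1/2$ and $\mu_i\ge1$, then $\sigma_i^2\ge c2^{i-n}$ and $\kappa\ge c$.*

Finally, we need a lower bound on $Q_k$. Put $A=\Sigma(I+\Sigma)^{-1}$ and

$$\Lambda=\log\det(I+\Sigma)-\operatorname{tr}A\le\sum_{u=0}^n2^u\min\{\mu_u^2,\log(1+\mu_u)\}.\tag{3.9}$$

**(3.10) Lemma.** *Let $p\in\Theta_n$ with $0<b\le p\le1-b$. Put*

$$g=\Phi^{-1}(p),\qquad B=\langle g,(I+\Sigma)^{-1}g\rangle,\qquad\nu=\frac{\phi(g)(f_n-p)}{p(1-p)}.$$

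*Suppose either that $f_n=p$, so $\nu=0$, or that $p\in\Theta_{i-1}$ and $f_n-p\in V_i$. Then there is a statistic $Y\le2\log(Q_k/P_p)$ such that, under $P_f$,*

$$EY=\Big(\frac{\mu_i}{1+\mu_i}-\frac{\operatorname{tr}A}N\Big)|\nu|^2-\Lambda-B,\qquad\operatorname{var}Y\le C(\Lambda+B+\mu_i^2|\nu|^2).$$

*Proof.* Use the usual latent representation of the probit model, $\eta_t=1\{X_t>0\}$. If $X$ is normal with mean $g$ and covariance $I$, then $\eta$ has law $P_p$. If $X$ is normal with mean 0 and covariance $I+\Sigma$, then $\eta$ has law $Q_k$. With $z=X-g$, twice the log of the ratio of the second density to the first is

$$R(z)=-\log\det(I+\Sigma)-B-2\langle(I-A)g,z\rangle+\langle z,Az\rangle.$$

Let $Y=E\{R(z)\mid\eta\}$, computed under the first law. Since $Q_k/P_p=E\{e^{R/2}\mid\eta\}$, Jensen's inequality gives the bound on $Y$.

Now draw $\eta$ from $P_f$, and then $z$ from this same conditional law given $\eta$. The $z_t$ are independent with bounded fourth moments. The formulas for truncated normals give $Ez_t=\nu_t$ and $Ez_t^2=1-g_t\nu_t$. By hypothesis, $\nu$ lies in $V_i$ and is orthogonal to $g$ and $(I-A)g$. By symmetry, the diagonal of $A$ is constant. Hence

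$$E\langle z,Az\rangle=\langle\nu,A\nu\rangle+N^{-1}(\operatorname{tr}A)(N-|\nu|^2),$$

which gives $EY$. Expanding $R$ around $\nu$,

$$\operatorname{var}Y\le\operatorname{var}R\le C\big(|A\nu|^2+|(I-A)g|^2+\operatorname{tr}A^2\big).$$

Here $|(I-A)g|^2\le B$. Also $\operatorname{tr}A^2\le2\Lambda$, because $-\log(1-x)-x\ge x^2/2$ on $[0,1)$. □

## 4. Proof of Theorem 1.4

Claims (a) and (b) are quick. For (c), we add to a step function one faint main effect. Theories with $k\le n$ cannot afford to fit it, but a theory beyond $n$ can profit by fitting a small fraction of it. A category argument does the rest.

*Claim* (a). For $k>n-K$, (2.5) gives $\mu_0\le C$. Since $f\not\equiv1/2$, we have $|f_n-\frac12|^2\ge cN$. By Lemma 3.6(b) with $i=0$, these theories cost $cN$. Apply Lemmas 3.2(b) and 3.3.

*Claim* (b). Now $\sum_{k>n-K}w_k\le e^{-cN}$. By (3.1), with $G$ the whole space, these theories again cost $cN$. Conclude as before.

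**(4.1) Proposition.** *Let $r\ge1/2$, and fix $p\in\Theta_l$ with $0<p<1$. Along a sequence of $n$'s, choose a theory $k>n$, a level $i\le n-4/(1-r)$ and a number $\tau>0$. Suppose that, for theory $k$,*

$$\mu_i\le1,\qquad N\tau^2=o(2^i),\qquad1+\Lambda+N/\mu_l+\log(1/w_k)=o(N\tau^2\mu_i).$$

*If the data at stage $n$ are generated by $f(x)=p(x)+\tau(2x_i-1)$, then $\omega_n\to1$ in probability along the sequence.*

*Proof.* The hypotheses force $i\to\infty$ and $\tau\to0$. Since $2r\ge1$, (2.4) gives

$$\mu_i\ge\gamma v(1-r)(n-i)\ge4\gamma v=4N^{-1}\operatorname{tr}\Sigma\ge4N^{-1}\operatorname{tr}A.$$

So the first term of $EY$ in Lemma 3.10 is at least $\mu_i|\nu|^2/4\ge cN\tau^2\mu_i$. Moreover, $B\le CN/\mu_l$ and $\operatorname{var}Y\le CN\tau^2\mu_i$. By Chebyshev's inequality, $w_kQ_k/P_p\to\infty$ in probability.

It remains to show that $\sum_{j\le n}w_jQ_j/P_p$ is bounded in probability. In (3.4), $q\in V_i$. So $T(h)\le1$ for $h\in\Theta_j$ with $j<i$, and $E_f\{Q_j/P_p\}\le1$ for these $j$.

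For $i\le j\le n$, apply Lemma 3.7 and Corollary 3.8(a) to theory $j$, with $p$ in place of $f$ and $d=0$. The oscillations vanish. By (3.1), the event

$$F=\{Q_j>P_p\text{ for some }j\text{ with }i\le j\le n\}$$

has $P_p(F)\le C\exp(-c2^i)$. Also $E_p\{(P_f/P_p)^2\}\le\exp(CN\tau^2)$. By the Cauchy–Schwarz inequality, $P_f(F)^2\le C\exp(CN\tau^2-c2^i)\to0$. □

**(4.2) Corollary.** *Let $r\ge1/2$, and let $\mathcal X$ be a Baire space continuously included in $\Theta$. Suppose the functions $p\in\bigcup_l\Theta_l$ with $0<p<1$ form a dense subset of $\mathcal X$. Suppose that for each such $p$ the conditions of Proposition* 4.1 *can be met, with $p+\tau(2x_i-1)\to p$ in $\mathcal X$. Then $\pi$ is inconsistent on a residual subset of $\mathcal X$.*

*Proof.* Let $O_j$ be the set of $f\in\mathcal X$ such that $\int f(1-f)\,d\lambda>0$ and $P_f\{\omega_n\le1/2\}<2^{-j}$ for some $n\ge j$. It is open, since $\omega_n$ is a fixed function of $\eta$ and $f\mapsto P_f$ is continuous. It is dense, by Proposition 4.1. If $f\in\bigcap_jO_j$, the Borel–Cantelli lemma shows that almost surely $\omega_n>1/2$ infinitely often. Use Lemma 2.7. □

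*Claim* (c). Take $\mathcal X=\Theta$, which is complete, and fix $p\in\Theta_l$ with $0<p<1$. Let $i=n-\lceil4/(1-r)\rceil$ and $k=n+j$, so $v=r^j$ and $\mu_i\asymp v$. Put $b_u=(u+1)(2r)^u$. By (2.6) and (3.9),

$$\frac{\Lambda}{Nv}\le\delta_j:=\sum_{u\ge0}2^{-u}\min(b_u,\,r^jb_u^2).$$

Since $\sum2^{-u}b_u<\infty$, dominated convergence gives $\delta_j\to0$ as $j\to\infty$. Set $\tau^2=\sqrt{\delta_j}$.

For fixed $j$, we have $\mu_l\ge cv(n-l)\to\infty$ as $n\to\infty$. By assumption, $\log(1/w_{n+j})=o(N)$ along a subsequence of $n$'s. So we can choose $n=n_j\ge j$ with

$$1+N/\mu_l+\log(1/w_k)\le N\tau^2v/j.$$

As $j\to\infty$, all the conditions of Proposition 4.1 hold, and $\tau\to0$. Corollary 4.2 completes the proof. □

## 5. Proof of Theorem 1.8

In this section and the next, (1.7) holds. By Theorem 1.4(a), we may assume $r\ge1/2$. Put

$$D=N^{1/(1+2\alpha)},\qquad M=N/D,\qquad i_*=\lceil\log_2D\rceil,$$

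so $2^{2\alpha i_*}\asymp M$. Theory $i_*$ balances approximation error against dimension, and loses $O(nD)$ in log predictive probability. Below the threshold, the theories near or beyond $n$ lose more, by a power of $N$. Above it, one theory beyond $n$ loses only $O(D)$, and no theory up to $n$ does that well.

**(5.1) Lemma.** *If $f$ is $\alpha$-smooth, then $\sum_kw_kQ_k\ge e^{-CnD}P_f$ almost surely for all large $n$. Hence $\pi$ is consistent at $f$ if, for each $K$, the theories $k>n-K$ cost $DN^c$.*

*Proof.* For $p=f_{i_*}$, the mean and variance of $\log(P_f/P_p)$ are at most $CN\|f-p\|_2^2\le CD$. Use Chebyshev's inequality, Borel–Cantelli, Lemma 3.2(a) and (1.7). The second assertion follows from Lemma 3.3. □

**(5.2) Lemma.** *If $f\not\equiv1/2$ is $\alpha$-smooth and $1/2<r<2^{2\alpha-1}$, then $\pi$ is consistent at $f$.*

*Proof.* Choose $0<\varepsilon<2\alpha$ with $(2r)^{1+\varepsilon}<2^{2\alpha}$. Let $i=\lceil(1+\varepsilon)i_*\rceil$, and consider $k>n-K$.

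There are $O(n)$ such theories with $\mu_i\ge1$. For these, Corollary 3.8(c) gives $\sigma_i^2\ge c2^{i-n}$, which is of larger order than $2^{-2\alpha i}$. So Lemma 3.7 applies, and they cost $cD^{1+\varepsilon}$.

For the others, (2.6) gives $1+\mu_0\le C(2r)^i\le MN^{-c}$. By Lemma 3.6(b) at level 0, they cost $DN^c$. Use Lemma 5.1. □

*Claim* (a). In view of Lemma 5.2, assume $1/2\le r<2^{-1/2}$. Let $i=\lceil(1-\varepsilon)i_*\rceil$, where $\varepsilon>0$ is so small that $(n+1)(2r)^{n-i}\le M^{1/2}N^{-c}$. This is possible because $2r<\sqrt2$. Consider $k>n-K$.

Exact smoothness gives $|f_n-f_{i-1}|^2\ge cN2^{-2\alpha i}\ge DN^c$. By Lemma 3.6(b), the theories with $\mu_i\le1$ cost $DN^c$.

The remaining $O(n)$ theories have $v\ge M^{-1/2}N^c$, by (2.6). In particular $N^{-2\alpha}=o(v)$, so the oscillation condition in Lemma 3.7 holds at the level of Corollary 3.8(b). These theories cost $DN^c$ too, because $Nv^2\ge DN^c$. Use Lemma 5.1.

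*Claim* (b). Now $(2r)^2>2$ and $2r>2^{2\alpha}$. Let $k$ be the least integer above $n$ with $v(2r)^{n-i_*}\le1$. Then $k=O(n)$, and $\mu_u\asymp(2r)^{i_*-u}$ for $0\le u\le n$.

Apply Lemma 3.10 with $p=f_n$. Since $\Phi^{-1}$ is Lipschitz on $[\inf f,\sup f]$, the component of $g$ in $V_u$ has squared length at most $CN2^{-2\alpha u}$. Therefore

$$\Lambda\le C\sum_{u\le i_*}2^u(1+i_*-u)+C\sum_{u>i_*}2^u(2r)^{2(i_*-u)}\le CD,$$

$$B\le CN\sum_{u\le i_*}2^{-2\alpha u}(2r)^{u-i_*}+CN\sum_{u>i_*}2^{-2\alpha u}\le CD.$$

By (1.7), $\log(1/w_k)\le N^{o(1)}$. Chebyshev's inequality and Borel–Cantelli now give a constant $R$ such that, almost surely for all large $n$,

$$w_kQ_k\ge e^{-RD}P_f.\tag{5.3}$$

We show that the theories $j\le n$ cost an arbitrarily large multiple of $D$. Fix a large $L$, and split them into three zones.

*Zone I: $j\le i_*-L$.* For theory $j$ we have $\mu_{j+1}=0$, and $|f_n-f_j|^2\ge c2^{2\alpha L}D$. By Lemma 3.6(b), the zone costs $c2^{2\alpha L}D$.

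*Zone II: $i_*+L\le j\le n$.* The oscillations in Lemma 3.7 tend to 0. By Corollary 3.8(a), the zone costs $c2^LD$. In both zones, $c$ does not depend on $L$.

*Zone III: $|j-i_*|<L$.* Suppose $b\le f\le1-b$, and fix $0<\delta<b/4$. Let

$$G=\{|\bar\eta_s-f_j(s)|\le\delta\text{ for all }s\in C_j\}.$$

Then $P_f(G^c)\le2^{j+1}\exp(-2\delta^22^{n-j})$, which is summable in $n$. Under theory $j$, given $\mathcal F_{j-1}$, the cells are independent, and $\theta_s$ has a density bounded by $C(b,r)$ on $[b/2,1-b/2]$. So each cell meets its requirement with probability at most

$$\Pr\{|\theta_s-f_j(s)|\le2\delta\}+2\exp(-2\delta^22^{n-j})\le C\delta.$$

Thus $Q_j(G)\le(C\delta)^{2^j}$. By (3.1), the zone costs $c2^{-L}D\log(1/C\delta)$, for small $\delta$.

Choose $L$ large and then $\delta$ small. Comparison with (5.3) shows that $\omega_n\to1$ almost surely. Lemma 2.7 completes the proof. □

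## 6. Proof of Theorem 1.9

Write $r=2^{-a}$ with $0<a\le1$, and put

$$v_*=N^{-(1-a)/3},\qquad\beta=\frac{2a\alpha}{1+2\alpha}-\frac{1-a}3,\qquad\text{so that}\quad M^{-a}=v_*N^{-\beta}.\tag{6.1}$$

The sign of $\beta$ is that of $a-(1+2\alpha)/(1+8\alpha)$.

*Claim* (a). Lemma 5.2 covers $1/2<r<2^{2\alpha-1}$. If $r=1/2$, we are free to decrease $\alpha$. So we may assume $\alpha<1/4$ and $\beta>0$, and then $a>1/2$. The benchmark in Lemma 5.1 is now too crude, and each late theory will be compared with an early theory chosen for the purpose.

Fix $K\ge2$. For $k>n-K$, let

$$\bar v=\max(v,v_*),\qquad\Gamma=N\bar v^2\ge N^{2/3}.$$

Put all theories with $v\le v_*$ in one group. Each of the other $O(n)$ theories is a group by itself. Suppose $\max|d_t|\to0$ and $d$ oscillates by $O(N^{-\alpha})$ on $(n-K)$-cells. Then each group has an event $G$ with

$$P_f(G^c)+Q_k^d(G)\le C\exp(-c\Gamma/n)\quad\text{for all }k\text{ in the group}.\tag{6.2}$$

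Indeed, if $v\le v_*$, then $1+\mu_0\le(n+2)v_*^{-2}$ by (2.6), and Lemma 3.6(b) applies at level 0. If $v>v_*$, then $v\ge N^{\beta-2\alpha}$ by (6.1), and Lemma 3.7 and Corollary 3.8(b) apply.

Fix a small $\varepsilon\in(0,\beta)$. Groups with $\Gamma\ge N^\varepsilon D$ have negligible posterior weight, by (6.2) with $d=0$ and Lemma 5.1. So consider a group with $\Gamma<N^\varepsilon D$, that is, $\bar v^2<N^\varepsilon/M$. Let

$$l=\lfloor\log_2(\Gamma N^{-\varepsilon})\rfloor,\qquad p=f_l,\qquad S_i=N\|f_i-f_{i-1}\|_2^2.$$

Then $N^{1/2}\le2^l\le D$, so the vector $d$ in (3.4) qualifies for (6.2).

The vector $q$ in (3.4) is the sum over $l<i\le n$ of $q^{(i)}=(f_i-f_{i-1})/[p(1-p)]$. Here $q^{(i)}\in V_i$ and $|q^{(i)}|^2\le CS_i$. By Hölder's inequality and Lemma 3.6(a),

$$E\,T(\Phi(W))^2\le\prod_{l<i\le n}\Big(E\exp\langle2nq^{(i)},\Phi(W)\rangle\Big)^{1/n}\le\exp\Big(Cn\sum_{l<i\le n}\mu_iS_i\Big).$$

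Combining (3.4), (6.2) and the Cauchy–Schwarz inequality,

$$E_f\{1_GQ_k/P_p\}\le C\exp\Big(Cn\sum_{l<i\le n}\mu_iS_i-c\Gamma/n\Big).\tag{6.3}$$

We bound the sum, using $\mu_i\le(n+1)\bar v(N/2^i)^{1-a}$ from (2.6). Call a level $i\in(l,n]$ *large* if $S_i>N^\varepsilon2^i$.

At a level that is not large, $S_i\le\min(N^\varepsilon2^i,CN2^{-2\alpha i})$. Use the first bound for $i\le i_*$ and the second for $i>i_*$. By (6.1),

$$\mu_iS_i\le CnN^\varepsilon\bar vM^{1-a}D\le CnN^{\varepsilon-\beta}\Gamma.$$

These levels contribute $o(\Gamma/n)$ to the exponent in (6.3).

Let $l'$ be the last large level, with $l'=l$ if there is none, and let $S=\sum_{l<i\le l'}S_i$. For all $i>l$,

$$\mu_i\le CnN^\varepsilon\bar v^{\,2a-1}\le N^{-c}$$

if $\varepsilon$ is small enough, because $a>1/2$ and $\bar v^2<N^\varepsilon/M$. So the large levels contribute at most $S/4$. By Markov's inequality, except with probability $C\exp(-c\Gamma/n)$,

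$$\sum_{k\text{ in the group}}w_kQ_k\le P_p\exp(S/4-c\Gamma/n).\tag{6.4}$$

The competitor is theory $l'$. By Lemma 3.2(a) and (1.7),

$$w_{l'}Q_{l'}\ge\exp(-Cn2^{l'})P_{f_{l'}}.$$

If $l'=l$, then $S=0$ and $n2^l=o(\Gamma/n)$. If $l'>l$, then $S\ge N^\varepsilon2^{l'}$. In that case $\log(P_{f_{l'}}/P_p)$ has mean $N\int\mathrm{KL}(f_{l'},p)\,d\lambda\ge2S$ and variance at most $CS$. So $w_{l'}Q_{l'}\ge P_pe^{S/2}$, except with probability $C/S\le CN^{-1/2}$.

In either case, (6.4) shows that the group has posterior weight at most $\exp(-c\Gamma/n)$. The exceptional probabilities are summable over the groups and over $n$. Lemma 3.3 proves claim (a).

*Claim* (b). If $r>r_1(\alpha)$, use Theorem 1.8(b) and the function (1.6). What remains is $\alpha<1/4$ and $1/2\le a<(1+2\alpha)/(1+8\alpha)$. So $r>1/2$ and $\beta<0$.

The continuous real functions with $2^{\alpha j}\|f-f_j\|_\infty\to0$ form a Banach space under the norm $\|f\|_\infty+\sup_j2^{\alpha j}\|f-f_j\|_\infty$. In this space $f_l\to f$. Let $\mathcal X$ be the open subset where $0<f<1$. Its members are $\alpha$-smooth.

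We check the conditions of Corollary 4.2. Fix $p\in\Theta_l$ with $0<p<1$, and choose $0<\varepsilon<-3\beta/5$. Take $i=i_*$ and $\tau^2=N^{-\varepsilon}/M$. Let $k$ be the least integer with $v\le N^{-2\varepsilon}M^{-a}$, so $n<k=O(n)$. Then $N\tau^2=o(2^i)$. Also $\tau2^{\alpha i}\to0$, so the perturbation of $p$ tends to 0 in norm. By (2.6),

$$\mu_i\asymp N^{-2\varepsilon}M^{1-2a}\to0,\qquad N\tau^2\mu_i\asymp H:=N^{1-3\varepsilon}M^{-2a}.$$

Since $(2r)^2\le2$, (3.9) gives $\Lambda\le CnNv^2\le CnN^{-\varepsilon}H$. By (2.6) and (6.1),

$$N/\mu_l\asymp N^{a+2\varepsilon}M^a=N^{3\beta+5\varepsilon}H=o(H).$$

This also shows that $H\ge N^a$, so $1+\log(1/w_k)=o(H)$ by (1.7).

Thus $\pi$ is inconsistent on a residual subset of $\mathcal X$. That subset is dense, so it contains functions other than $1/2$. □
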